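# How to Fake a Noisy Gaussian Process: Subquadratic Sampling for Gaussian, Matérn and Tensor Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one sample a Gaussian process at $n$ points in less time than it takes to write down its covariance matrix $K$? We show that one can when the values carry observation noise. Take any $n$ points in $\mathbb R^d$, the Gaussian kernel or a fixed Matérn kernel, and a noise variance $\sigma^2\in(0,1]$. We sample from $N(0,K+\sigma^2I)$ to total variation distance $\delta$ using
$$n^{1.91}\cdot\mathrm{poly}\big(d,\,1/\sigma,\,\log(n/\delta)\big)$$
operations in exact real arithmetic. Within the same bound we sample the posterior predictive distribution of Gaussian process regression, for any observations of bounded mean square. Nothing is assumed about the diameter of the data or the spectrum or sparsity of $K$. To our knowledge, no truly subquadratic bound was known in this generality, even for $d=\log^2n$ and constant $\sigma$ and $\delta$.

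Both results come from a way to fake the noisy product of a Gaussian matrix with a matrix whose columns are tensor products. The method relies on fast rectangular matrix multiplication.

## 1 Introduction

If $G$ has i.i.d. standard Gaussian entries, the rows of $GX$ are samples from $N(0,X^TX)$. Kapralov, Potluru and Woodruff (2016) observed that an application of $GX$ depends only on its distribution. It is therefore enough to produce something close to $GX$ in total variation distance. They compress $X$ with a CountSketch and multiply the result by a small Gaussian matrix, which is fast when $X$ is explicit and has few columns.

Kernel methods ask for the same product in the opposite regime. There $X$ has one column for each of $n$ data points, and each column is an implicit feature vector of exponential or infinite dimension. The matrix $K=X^TX$ is the kernel matrix, and a row of $GX$ is a draw from a Gaussian process. Such draws are basic to Bayesian regression, Thompson sampling and spatial simulation.

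The two standard approaches both stop at quadratic time. A sketch that preserves the column space of $X$ has at least $\mathrm{rank}(K)$ rows, so writing down the sketched matrix can cost $n^2$. Alternatively, one can apply the square root of the covariance matrix to a Gaussian vector. But applying the square root twice applies the matrix itself. For the Gaussian kernel in polylogarithmic dimension, computing $Kv$ to accuracy $2^{-\mathrm{polylog}\,n}$ takes $n^{2-o(1)}$ time under the Strong Exponential Time Hypothesis (Backurs et al., 2017; Alman et al., 2020).

Neither obstacle applies to an algorithm that only has to get the distribution right, and we give one that runs in subquadratic time.

### 1.1 Our Results

**Faking the product with tensor products.** Suppose that each of the $n$ columns of $X$ is a tensor product of $q$ vectors in the unit ball of $\mathbb R^D$. Theorem 1 samples from $N(0,X^TX+\sigma^2I)$ to total variation distance $\delta$ in $n^{1.91}\,\mathrm{poly}(q,D,1/\sigma,\log(n/\delta))$ operations. It also samples any set of coordinates given values of bounded mean square for the others.

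**Gaussian process regression.** Theorem 2 gives the same guarantees for the Gaussian and Matérn kernels on arbitrary points in $\mathbb R^d$. The cost is $n^{1.91+o(1)}$ when $d$, $1/\sigma$ and $\log(1/\delta)$ are $n^{o(1)}$. This includes the dimensions and accuracies at which a single product with $K$ is conjectured to need nearly quadratic time.

**Limitations.** The dependence on $1/\sigma$ is polynomial, so noise-free values are not covered. We count real arithmetic operations and do not analyze rounding errors. The algorithm is not meant to be practical, and we do not claim that the exponent is optimal.

## 2 A New Sampler

We write $A\circ B$ for the entrywise product. We write $A\bullet B$ for the matrix whose $i$-th row is the tensor product of the $i$-th rows of $A$ and $B$, so that
$$(A\bullet B)(A\bullet B)^T=AA^T\circ BB^T .$$

A *$(q,D)$-tensor kernel* is a sum of at most $q$ matrices of the form $X_1X_1^T\circ\cdots\circ X_hX_h^T$ with $h\le q$. Each $X_l$ is given explicitly, has $n$ rows and at most $D$ columns, and has rows of norm at most $1$. The polynomial kernel of degree $q$ on the unit ball is an example.

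An *operation* is an arithmetic operation, a comparison, an evaluation of an elementary function, or a draw of a uniform or Gaussian variable. As usual, we charge $O(m^3)$ operations for diagonalizing a symmetric $m\times m$ matrix.

**Theorem 1.** *Let $K$ be an $n\times n$ $(q,D)$-tensor kernel with $n\ge2$, let $\sigma,\delta\in(0,1]$, and let $f\sim N(0,K+\sigma^2I)$. Let $T\subseteq[n]$, and let $y\in\mathbb R^T$ satisfy $\|y\|^2\le\beta^2n$ with $\beta\ge1$. One can sample the law of $f_{[n]\setminus T}$ given $f_T=y$ to total variation distance $\delta$ in*
$$n^{1.91}\cdot\mathrm{poly}\big(q,\,D,\,\beta,\,1/\sigma,\,\log(n/\delta)\big)$$
*operations.*

The proof is in Section 5. Taking $T=\emptyset$ and running the algorithm $m$ times independently, with error $\delta/m$, fakes $GX+\sigma G'$ for Gaussian matrices $G,G'$ with $m$ rows.

We outline the argument, ignoring factors that are polynomial in the secondary parameters. After preconditioning, the covariance is a matrix $M$ close to the identity. Logarithmically many products $Mv$ with $\|v\|\approx\sqrt n$ would give a sample. We cannot compute these products accurately, but it suffices to compute $Mv$ plus noise that is *Gaussian with known covariance*. The output is supposed to be random anyway, and this noise can be counted as part of it.

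Suppose we have unbiased estimates of $Mv$ with errors of norm $R$. The obvious method averages them until the error can be hidden under unit Gaussian noise, which takes $R^2$ estimates. We show that about $R$ estimates suffice, provided that no direction has variance more than $R$. As in Kapralov et al. (2016), the point is that a mixture of Gaussians can be close to the target even when its components are far from it. Our mixture is produced by a short Markov chain.

It remains to build the estimates. We split $K$ into a low-rank part and a few entrywise products, each with a factor of rank and operator norm about $\sqrt n$. That factor is kept exactly, which controls the norm of the error. The other factors are sketched one at a time, keeping the directions that matter most for $v$, which controls the variance in each direction. This gives $R\approx n^{2/3}$. Fast matrix multiplication produces $n^{2/3}$ estimates together in $n^{1.91}$ operations.

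## 3 Application to Gaussian Process Regression

For points at distance $s$, the Gaussian kernel is $e^{-s^2/2}$, and the Matérn kernel of smoothness $\nu>0$ is
$$k_\nu(s)=\frac1{\Gamma(\nu)}\int_{-\infty}^{\infty}\exp\big(\nu x-e^x\big)\exp\big(-\nu s^2e^{-x}/2\big)\,dx. \tag{1}$$
The case $\nu=1/2$ is $e^{-s}$. Other bandwidths are obtained by rescaling the points. In regression, $T$ is the training set and $y$ holds its labels. The conditional law in Theorem 1 is then the joint posterior predictive distribution at the test points.

**Theorem 2.** *Let $K$ be the kernel matrix of any $n$ points in $\mathbb R^d$, for the Gaussian kernel or a Matérn kernel with fixed $\nu$. For $\sigma,\delta,T,y,\beta$ as in Theorem 1, the same sampling problem can be solved in $n^{1.91}\,\mathrm{poly}(d,\beta,1/\sigma,\log(n/\delta))$ operations.*

We use the following claim, proved in Appendix A. It avoids any dependence on the diameter by wrapping the line around circles of random length.

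**Claim 3.** *For every integer $p\ge2$ there are random maps $\psi_1,\dots,\psi_p$ from $\mathbb R$ to the unit sphere of $\mathbb R^{O(p)}$, each computable in $O(p)$ operations, with the following property. For all $x,x'\in\mathbb R$, with probability at least $1-4^{-p}$,*
$$\Big|\prod_{l=1}^p\langle\psi_l(x),\psi_l(x')\rangle-e^{-(x-x')^2/2}\Big|\le \mathrm{poly}(p)\,e^{-p}.$$

**Proof of Theorem 2:** Let $p=\lceil C\log(nd\beta/(\sigma\delta))\rceil$ for a large constant $C$. The Gaussian kernel is a product over the $d$ coordinates. Applying Claim 3 to each coordinate gives a $(dp,O(p))$-tensor kernel. Except with probability $n^2d\,4^{-p}$, it is entrywise within $d\,\mathrm{poly}(p)e^{-p}$ of $K$.

For the Matérn kernel, the integrand of (1) is analytic in the strip $|\mathrm{Im}\,x|\le\pi/3$. Its modulus there is at most $\exp(\nu\,\mathrm{Re}\,x-e^{\mathrm{Re}\,x}/2)$, for every $s$. The trapezoidal rule with step $1/p$ therefore has error $e^{-\Omega(p)}$ uniformly in $s$ (Trefethen and Weideman, 2014, Theorem 5.1). Dropping the nodes with $|x|>p$ and normalizing the weights adds error $e^{-\Omega(p)}$. What remains is a convex combination of $O(p^2)$ Gaussian kernels. We treat each as above and absorb the square root of its weight into one factor.

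An entrywise change of $\eta$ in $K$ moves the conditional mean and covariance by at most $\mathrm{poly}(n,\beta,1/\sigma)\,\eta$. The conditional covariance is at least $\sigma^2I$, so the conditional law moves by at most $\mathrm{poly}(n,\beta,1/\sigma)\,\eta$ in total variation. For large $C$ these errors total at most $\delta/2$. Now apply Theorem 1 with error $\delta/2$. ∎

## 4 Other Related Work

**Sampling Gaussian processes.** Pleiss et al. (2020) apply the matrix square root by Krylov iterations. Stephenson et al. (2022) give total variation guarantees for that method and for random Fourier features, with costs that are at least quadratic. The fast Gauss transform (Greengard and Strain, 1991) and the bounds on inducing points of Burt et al. (2019) depend exponentially on $d$.

**Kernel approximation.** Nyström sampling (Musco and Musco, 2017) and tensor sketches (Ahle et al., 2020) cost at least $n$ times the statistical dimension $\mathrm{Tr}\,K(K+\sigma^2I)^{-1}$, which can be $\Omega(n)$. Recent analyses of tensor sketches include Beretta and Musco (2026) and Cazeaux et al. (2026). Indyk et al. (2025) approximate Gaussian kernel products to low accuracy in subquadratic time, assuming that the entries of $K$ sum to $O(n)$.

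**Techniques we build on.** The splitting in Section 5.1 is the tensor-train SVD of Oseledets (2011), with the discarded parts retained. The features of Section 5.2 are the tensor-train projections of Rakhshan and Rabusseau (2020). Section 5.3 applies the deflation idea of Hutch++ (Meyer et al., 2021) at every cut of a tensor, in a sweep similar to randomized tensor-train rounding (Al Daas et al., 2023).

Poisson auxiliary variables were used for exact minibatch Gibbs sampling by Zhang and De Sa (2019). Chen et al. (2026) obtain high-accuracy log-concave samplers from stochastic queries. Our outer iteration is a matrix-splitting sampler (Fox and Parker, 2017). Batching low-rank computations by fast matrix multiplication is familiar from Alman et al. (2016), and trigonometric wrapping from Bartal et al. (2011).

## 5 Proof of Theorem 1

Let $\Sigma=K+\sigma^2I$ and $\Lambda=\lceil C_0\log(nqD\beta/(\sigma\delta))\rceil$. The notation $\tilde O$ hides a polynomial in $q,D,\beta,1/\sigma,\Lambda$. A quantity is *negligible* if it is at most $\tilde O(n^{O(1)})\,2^{-\Omega(\Lambda)}$, with implied constants independent of $C_0$. It suffices to obtain negligible total error, since this is below $\delta$ when the constant $C_0$ is large. The letter $C$ denotes sufficiently large absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

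We use three published results. Write $\mathrm{MM}(a,b,c)$ for the cost of a matrix product with dimensions $a,b,c$ in any order.

**Theorem 4** (Le Gall, 2012). *Bilinear algorithms achieve $\mathrm{MM}(s,s^{1/2},s)=O(s^{2.047})$ and $\mathrm{MM}(s^2,s,s)=O(s^{3.257})$.*

Consequently,
$$\mathrm{MM}(n,n^{1/2},n^{1/2})=O(n^{1.63}),\quad \mathrm{MM}(n,n^{1/6},n^{1/6})=O(n^{1.21}),\quad \mathrm{MM}(n,n^{1/2},n^{5/6})=O(n^{1.91}). \tag{2}$$
For the second bound, split the product into $n^{2/3}$ products of shape $(n^{1/3},n^{1/6},n^{1/6})$. For the third, tensor that shape with $(n^{2/3},n^{1/3},n^{2/3})$, which gives exponent $3.257/6+2\cdot2.047/3<1.908$.

**Theorem 5** (Matrix Chernoff; Tropp, 2012). *Let $Y$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $\rho$. Suppose $aI\preceq\mathbf EY\preceq bI$. For $\epsilon\in(0,1]$,*
$$\Pr[\lambda_{\min}(Y)\le(1-\epsilon)a]\le me^{-\epsilon^2a/(2\rho)},\qquad \Pr[\lambda_{\max}(Y)\ge(1+\epsilon)b]\le me^{-\epsilon^2b/(3\rho)}.$$

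**Theorem 6** (Log-Sobolev and Talagrand inequalities; see Bakry et al., 2014). *Let $\pi\propto e^{-U}$ on $\mathbb R^n$ with $\nabla^2U\succeq\frac12I$. For every probability measure $\nu$,*
$$D_{KL}(\nu\|\pi)\le\mathbf E_\nu\big\|\nabla\log\tfrac{d\nu}{d\pi}\big\|^2,\qquad \mathcal W_2(\nu,\pi)^2\le4D_{KL}(\nu\|\pi),$$
*where $\mathcal W_2$ is the quadratic Wasserstein distance.*

We also use a consequence of Pinsker's inequality and the formula for the KL divergence between Gaussians. If a Gaussian has covariance at least $\frac12\sigma^2I$, then a negligible change in its mean and covariance changes its law negligibly in total variation.

The proof rests on two lemmas. The first gives a preconditioner.

**Lemma 7.** *In $\tilde O(n^{1.88})$ operations one can construct an implicit matrix $W$ such that, except with negligible probability, $\|W\Sigma W^T-I\|\le1/8$ and the following hold.*

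1. *A product of $W$ or $W^T$ with a vector costs $\tilde O(n^{1.88})$.*
2. *At the same cost one can apply linear maps that are negligibly close, in operator norm, to $W^{-1}$ and to the orthogonal projector $\Pi$ onto $\mathcal U=\{Wx:x_T=0\}$.*

Fix such a $W$ and set
$$M=W\Sigma W^T,\qquad H=4(I-M),\qquad \tau^2=\frac1{3\Lambda}.$$
Then $\|H\|\le1/2$, and $\|W\|\le2/\sigma$ because $\Sigma\succeq\sigma^2I$. The second lemma is the core of the argument.

**Lemma 8.** *Given $v$ with $\|v\|\le C\beta\sqrt{n\Lambda}/\sigma$, one can sample $N(Hv,\tau^2I)$ to negligible total variation distance in $\tilde O(n^{1.91})$ operations.*

We first deduce the theorem from these lemmas.

**Proof of Theorem 1:** Assume for now that the samples of Lemma 8 are exact. Let $\varphi(z)=-z/(4-z)$, so that $\varphi(H)=I-M^{-1}$.

*Sampling $N(\varphi(H)u,\ I+\varphi(H))$ for a given $u$.* Define
$$\alpha(z)=\Big(1+\varphi(z)-\tau^2\sum_{j=0}^{\Lambda-1}z^{2j}\Big)^{1/2}.$$
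On the closed unit disc the radicand is within $2/3$ of $1$. Hence $\alpha$ is analytic there, and its Taylor coefficients are real with $|\alpha_j|\le2$. The Taylor coefficients of $\varphi$ satisfy $\sum_j|\varphi_j|=1/3$.

Draw $g\sim N(0,I)$, put $s_\Lambda=0$, and for $j=\Lambda-1,\dots,0$ set
$$s_j=\varphi_ju+\alpha_jg+(Hs_{j+1}+\tau g_j).$$
The bracket is one call to Lemma 8, so the $g_j$ are independent standard Gaussian vectors. Then
$$s_0=\sum_{j<\Lambda}H^j(\varphi_ju+\alpha_jg+\tau g_j).$$
Up to truncation errors $O(2^{-\Lambda})$ in operator norm, this vector is Gaussian with mean $\varphi(H)u$ and covariance $\alpha(H)^2+\tau^2\sum_{j<\Lambda}H^{2j}=I+\varphi(H)$.

*Conditioning.* The vector $Wf$ has law $N(0,M)$. Let $\bar y$ be $y$ padded with zeros and let $u_0=(I-\Pi)W\bar y$. The condition $f_T=y$ says that $Wf=u_0+x$ with $x\in\mathcal U$. Let $J$ be the operator $\Pi\varphi(H)\Pi$ on $\mathcal U$, so that $\|J\|\le1/7$. The conditional density of $x$ is proportional to $\exp(-\frac12(u_0+x)^TM^{-1}(u_0+x))$. Thus $x$ has covariance $(I-J)^{-1}$ and mean $\bar x=(I-J)^{-1}\Pi\varphi(H)u_0$.

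Start from $x=0$ and repeat the following $\Lambda$ times: run the procedure above with $u=u_0+x$, and replace $x$ by $\Pi s_0$. Up to the truncation errors, each round is
$$x\leftarrow Jx+\Pi\varphi(H)u_0+N(0,I+J).$$
The final $x$ therefore has mean $(I-J^\Lambda)\bar x$ and covariance $(I-J^{2\Lambda})(I-J)^{-1}$. We output the coordinates of $W^{-1}(u_0+x)$ outside $T$.

*Errors and cost.* With truncated series and with the approximations to $\Pi$ and $W^{-1}$, the output is still an affine function of Gaussian vectors. Both recursions are contractions, so its mean and covariance are negligibly far from those of the target. The target covariance is a Schur complement of $\Sigma$ and is at least $\sigma^2I$. The total variation error is therefore negligible.

Except with negligible probability, all the vectors $g,g_j$ have norm at most $\gamma=O(\sqrt{n\Lambda})$. Then $\|s_j\|\le\|u\|/3+6\gamma$. Since $\|u_0\|\le2\beta\sqrt n/\sigma$, induction over the rounds shows that every query satisfies the hypothesis of Lemma 8. Coupling the $\Lambda^2$ calls one at a time with exact samples adds negligible error. The total cost is $\tilde O(n^{1.91})$. ∎

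**Organization.** Section 5.1 splits $K$ into a low-rank part and flat products. Section 5.2 introduces random features and proves Lemma 7. Section 5.3 builds an unbiased estimator for the product of a flat product with a vector. Section 5.4 turns unbiased estimates into Gaussian ones, and Section 5.5 proves Lemma 8.

### 5.1 Flat products

A *flat product* is a matrix
$$A=VV^T\circ X_1X_1^T\circ\cdots\circ X_hX_h^T,\qquad 0\le h\le q,$$
where the $X_l$ are factors of the input, $V$ has $\tilde O(\sqrt n)$ columns, and $\|V\|^2\le\sqrt n$.

If $F,S\succeq0$ and $S_{ii}\le1$ for all $i$, the Schur product theorem gives $F\circ S\preceq\|F\|\,I\circ S\preceq\|F\|\,I$. Hence
$$\|V\bullet X_1\bullet\cdots\bullet X_l\|^2\le\sqrt n\qquad\text{for all }0\le l\le h. \tag{3}$$

**Lemma 9.** *In $\tilde O(n^{1.63})$ operations one can write $K=LL^T+\sum_AA$, where $L$ has $\tilde O(\sqrt n)$ columns and the sum has at most $q^2$ flat products.*

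*Proof.* It suffices to treat one term $X_1X_1^T\circ\cdots\circ X_hX_h^T$ of $K$. Let $r=\lceil\sqrt n\rceil$ and let $L_0$ be the all-ones column. For $l=1,\dots,h$, form $Y=L_{l-1}\bullet X_l$ and diagonalize $Y^TY$. Let $L_l$ be $Y$ times the top $r$ eigenvectors, or all of them if there are fewer. Let $V_l$ be $Y$ times the remaining eigenvectors.

By induction, $Y$ has at most $rD$ columns and its rows have norm at most $1$. So $\|V_l\|^2\le\|Y\|_F^2/r\le\sqrt n$. Moreover,
$$L_{l-1}L_{l-1}^T\circ X_lX_l^T=L_lL_l^T+V_lV_l^T.$$
Telescoping, the term equals $L_hL_h^T+\sum_lV_lV_l^T\circ X_{l+1}X_{l+1}^T\circ\cdots\circ X_hX_h^T$. The cost follows from (2). ∎

### 5.2 Random features and the proof of Lemma 7

The next three claims are proved in Appendix A.

**Claim 10.** *Let $t$ be a matrix with $m$ rows and let $Q$ be an orthogonal projector on $\mathbb R^m$. Let $G\in\mathbb R^{m\times k}$ have i.i.d. $N(0,1/k)$ entries. For every integer $p\ge1$,*
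$$\mathbf E\big(\|Qt\|_F^2+\|G^T(I-Q)t\|_F^2\big)^p\le e^{p^2/k}\|t\|_F^{2p}.$$

Let $\Phi=V\bullet X_1\bullet\cdots\bullet X_l$ with $l\le q$, for any matrix $V$ with $n$ rows. A *random feature* of $\Phi$ is the vector $z\in\mathbb R^n$ computed by
$$\Psi_0=VG_0,\qquad\Psi_j=(\Psi_{j-1}\bullet X_j)G_j\quad(1\le j\le l),\qquad z=\Psi_lg.$$
Here each $G_j$ has $(q+1)\Lambda$ columns and i.i.d. Gaussian entries of variance $1/((q+1)\Lambda)$, and $g$ is a standard Gaussian vector. Apart from the product $VG_0$, this costs $\tilde O(n)$.

**Claim 11.** *One has $z=\Phi\omega$ for a random vector $\omega$ with $\mathbf E\,\omega\omega^T=I$. For every vector $t$ and every integer $1\le p\le\Lambda$,*
$$\mathbf E\langle\omega,t\rangle^4\le4\|t\|^4,\qquad \mathbf E\langle\omega,t\rangle^{2p}\le(2ep)^p\|t\|^{2p}.$$

**Claim 12.** *Let $t$ be a matrix with $m$ rows and let $\omega_1,\dots,\omega_k$ be independent copies of $\omega$. If $Q$ is the orthogonal projector onto the span of $t\omega_1,\dots,t\omega_k$, then*
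$$\mathbf E\|(I-Q)t\|^2\le\frac{C\log(2mk)}k\,\|t\|_F^2.$$

**Proof of Lemma 7:** Consider a flat product $A=VV^T\circ S$ from Lemma 9, where $S=X_1X_1^T\circ\cdots\circ X_hX_h^T$. Let $z$ be a random feature of $\mathbf 1\bullet X_1\bullet\cdots\bullet X_h$ and let $Z=\mathrm{diag}(z)$. Then $ZVV^TZ=VV^T\circ zz^T$ has mean $A$ and norm at most $\sqrt n\,\|z\|_\infty^2$. Let $\hat A$ be the average of $b=\lceil Cq^4\Lambda^2\sqrt n/\sigma^2\rceil$ independent copies.

By Claim 11, the event $\mathcal E=\{\|z\|_\infty^2\le4e\Lambda\}$ fails with probability at most $n2^{-\Lambda}$. Let $A'=\mathbf E[ZVV^TZ\,\mathbf 1_{\mathcal E}]$. Then $A'\preceq A$, and $\|A-A'\|$ is negligible by Cauchy–Schwarz. The matrix
$$(A'+\sigma^2I)^{-1/2}\big(ZVV^TZ\,\mathbf 1_{\mathcal E}+\sigma^2I\big)(A'+\sigma^2I)^{-1/2}$$
has mean $I$ and norm $O(\Lambda\sqrt n/\sigma^2)$. By Theorem 5, except with negligible probability,
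$$\pm(\hat A-A')\preceq\frac{A'+\sigma^2I}{20q^2}.$$
Set $P_0=\sigma^2I+LL^T$ and $P=P_0+\sum_A\hat A$. Summing over the flat products gives $\pm(P-\Sigma)\preceq\Sigma/16$.

By (3), $P_0\preceq P\preceq\kappa P_0$ with $\kappa=2(1+q^2\sqrt n/\sigma^2)$. So $\bar P=P_0^{-1/2}PP_0^{-1/2}$ has spectrum in $[1,\kappa]$. The matrix $W_*=\bar P^{-1/2}P_0^{-1/2}$ satisfies $W_*PW_*^T=I$, and hence $\|W_*\Sigma W_*^T-I\|\le1/15$. Chebyshev interpolation gives a polynomial $\rho$ of degree $O(\sqrt\kappa\,\Lambda)=\tilde O(n^{1/4})$ that approximates $x^{-1/2}$ on $[1,\kappa]$ with negligible error. We take $W=\rho(\bar P)P_0^{-1/2}$.

After diagonalizing $L^TL$, a product with $P_0^{-1/2}$ costs $\tilde O(n^{3/2})$. A product
$$\hat Ax=\frac1b\sum_{j\le b}z_j\circ VV^T(z_j\circ x)$$
takes two matrix multiplications of shape $(n,\tilde O(\sqrt n),\tilde O(\sqrt n))$, and so costs $\tilde O(n^{1.63})$. A product with $W$ or $W^T$ therefore costs $\tilde O(n^{1.88})$.

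For the second part, let $E_T$ consist of the columns of the identity indexed by $T$. We have $W_*^{-1}=PW_*^T$, and the orthogonal projector onto $\{W_*x:x_T=0\}$ is
$$I-W_*PE_T\,(P_{TT})^{-1}E_T^TPW_*^T.$$
The inequalities $P_0\preceq P\preceq\kappa P_0$ pass to principal submatrices. So the same construction gives a matrix $W_T$ with $W_T^TW_T$ negligibly close to $(P_{TT})^{-1}$. The matrices $P$, $W_*$ and their inverses have polynomially bounded norms. Substituting $W$ and $W_T^TW_T$ in these formulas therefore approximates $W^{-1}$ and $\Pi$ with negligible error. ∎

### 5.3 An estimator with small variance in every direction

**Lemma 13.** *Let $A$ be a flat product and $v\in\mathbb R^n$. There is a random vector $\zeta$ with $\mathbf E\zeta=Av$ such that*

1. *$\mathrm{Cov}(\zeta)\preceq\tilde O(n^{-1/3})\,(v^TAv)\,A$;*
2. *$(\mathbf E\|\zeta-Av\|^\Lambda)^{1/\Lambda}\le\tilde O(n^{1/6})\sqrt{v^TAv}$;*
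3. *any $\tilde O(n^{2/3})$ independent copies of $\zeta$ can be computed in $\tilde O(n^{1.91})$ operations in total.*

*Proof.* Let $k=\lceil n^{1/6}\rceil+q\Lambda$. Start with $\Psi$ equal to the all-ones column. For $l=h,h-1,\dots,1$, write
$$Y=X_l\bullet\Psi,\qquad\Phi=V\bullet X_1\bullet\cdots\bullet X_{l-1},\qquad t(x)=Y^T\mathrm{diag}(x)\,\Phi,$$
and carry out two steps with fresh randomness. The matrices $\Phi$ and $t(x)$ are never formed.

- Draw $k$ random features $\Phi\omega_j$ and compute $t(v)\omega_j=Y^T(v\circ\Phi\omega_j)$. Let the columns of $O$ be an orthonormal basis of the span of these vectors, and let $Q=OO^T$.
- Draw $G$ with $k$ columns and i.i.d. $N(0,1/k)$ entries. Replace $\Psi$ by $[\,YO,\ \ Y(I-Q)G\,]$.

At the end, output $\zeta=(VV^T\circ\Psi\Psi^T)v$. Throughout, $\Psi$ has at most $2k$ columns and $Y$ has at most $2kD$.

*The mean.* Let $A_l=\Phi\Phi^T\circ YY^T$ at the start of round $l$. At the end of that round, $\Phi\Phi^T\circ\Psi\Psi^T$ equals $A_{l-1}$, where we let this define $A_0$. Thus $A_h=A$ and $\zeta=A_0v$. Write $t_\perp(x)=(I-Q)t(x)$. For every $u$,
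$$u^TA_lu=\|t(u)\|_F^2,\qquad u^T(A_{l-1}-A_l)v=\mathrm{Tr}\big(t_\perp(u)^T(GG^T-I)\,t_\perp(v)\big). \tag{4}$$
Since $\mathbf E\,GG^T=I$, the vectors $A_hv,\dots,A_0v$ form a martingale. In particular $\mathbf E\zeta=Av$.

*Moments.* For fixed $x$, we have $x^TA_{l-1}x=\|Qt(x)\|_F^2+\|G^Tt_\perp(x)\|_F^2$. Apply Claim 10 in each round, conditionally on $Q$ and the past. Since $k\ge q\Lambda$,
$$\mathbf E(x^TA_lx)^p\le e^p\,(x^TAx)^p\qquad(1\le p\le\Lambda). \tag{5}$$
Claim 10 applies in the same way to each row of $Y$, and tensoring with a row of $X_l$ does not increase norms. So the largest row norm $\rho_l$ of $Y$ in round $l$ satisfies
$$\mathbf E\rho_l^{2\Lambda}\le ne^\Lambda. \tag{6}$$

*Proof of (1).* For a standard Gaussian vector $g$ and any matrix $B$, we have $\mathrm{Var}(g^TBg)\le2\|B\|_F^2$. Given $Q$ and the past, the increment in (4) therefore has variance at most
$$\frac2k\|t_\perp(v)\,t_\perp(u)^T\|_F^2\le\frac2k\|t_\perp(v)\|^2\,\|t(u)\|_F^2.$$
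By Claim 12, its average over $Q$ is at most $\tilde O(k^{-2})(v^TA_lv)(u^TA_lu)$. Take the expectation over the past using Cauchy–Schwarz and (5), and sum the variances of the increments. This gives
$$\mathrm{Var}(u^T\zeta)\le\tilde O(k^{-2})\,(v^TAv)(u^TAu),$$
and $k^2\ge n^{1/3}$.

*Proof of (2).* Condition on $Q$ and the past. Then $(A_{l-1}-A_l)v$ is the centered average of $k$ independent copies of
$$\eta=Z\Phi\Phi^TZv,\qquad Z=\mathrm{diag}(z),\quad z=Y(I-Q)g,\quad g\sim N(0,I).$$
Since $\Phi^TZv=t_\perp(v)^Tg$, the bound (3) gives
$$\|\eta\|\le n^{1/4}\,\|z\|_\infty\,\|t_\perp(v)^Tg\|.$$
The last two factors have $L^{2\Lambda}$ norms $O(\sqrt\Lambda\,\rho_l)$ and $O(\sqrt{\Lambda\,v^TA_lv})$. Hence $\|\eta\|$ has $L^\Lambda$ norm $O(\Lambda n^{1/4}\rho_l\sqrt{v^TA_lv})$.

By symmetrization and the Kahane–Khintchine inequality, the centered average of $k$ copies has $L^\Lambda$ norm at most $O(\sqrt{\Lambda/k})$ times this. By Cauchy–Schwarz, (5) and (6), the $L^\Lambda$ norm of $\rho_l\sqrt{v^TA_lv}$ is $O(\sqrt{v^TAv})$. Summing over the rounds gives $\tilde O(n^{1/4}k^{-1/2})\sqrt{v^TAv}$, which is the claimed bound.

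*Proof of (3).* The copies use $\tilde O(n^{2/3}k)=\tilde O(n^{5/6})$ random features in total. Their products $VG_0$ do not depend on the state, so we compute them in advance by one multiplication of shape $(n,\tilde O(n^{1/2}),\tilde O(n^{5/6}))$. Completing the features costs $\tilde O(n^{11/6})$.

Each round of each copy then takes $O(1)$ multiplications of shape $(n,\tilde O(k),\tilde O(k))$ and $\tilde O(nk+k^3)$ other operations. By (2), this totals $\tilde O(n^{2/3+1.21})$.

Finally, $\zeta=\sum_\psi\psi\circ VV^T(\psi\circ v)$, where $\psi$ ranges over the columns of $\Psi$. Handling the columns of all copies together takes two more multiplications of shape $(n,\tilde O(n^{1/2}),\tilde O(n^{5/6}))$. By (2), the total cost is $\tilde O(n^{1.91})$. ∎

### 5.4 Making the error Gaussian

**Lemma 14.** *Let $\xi\in\mathbb R^n$ be a random vector with unknown mean $\mu$. Suppose we know $R$, with $1\le R\le\tilde O(n)$, such that*
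$$\mathrm{Cov}(\xi)\preceq R\cdot I\qquad\text{and}\qquad\Pr[\|\xi-\mu\|>R]\le2^{-\Lambda}.$$
*From $O(R\Lambda^2)$ independent copies of $\xi$, one can sample $N(\mu,I)$ to negligible total variation distance. The copies are accessed only through $O(\Lambda^2)$ matrix-vector products with the matrix that has them as columns, or with its transpose. The remaining work is $\tilde O(n)$.*

*Proof.* For the analysis, replace $\xi$ by $\mu$ whenever $\|\xi-\mu\|>R$. This alters some copy with negligible probability and preserves the covariance bound. By Cauchy–Schwarz it moves the mean by at most $\sqrt R\,2^{-\Lambda/2}$. So we may assume that $\|\xi-\mu\|\le2R$ always.

*Centering.* Let $B=\lceil CR\Lambda\rceil$, let $\mu_0$ be the average of $B$ copies, and let $\Delta=\mu-\mu_0$. We have $\mathbf E\|\Delta\|^2\le4R^2/B$. By the bounded differences inequality, $\|\Delta\|^2\le R$ except with negligible probability. Fix such a $\mu_0$. It suffices to sample $N(\Delta,I)$ and add $\mu_0$.

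For a fresh copy of $\xi$, let $a=\frac{\sqrt\Lambda}B(\xi-\mu_0)$. Then
$$\|a\|\le\frac{3R\sqrt\Lambda}B\le\frac1{\sqrt\Lambda},\qquad\mathbf E\,aa^T\preceq\frac{2R\Lambda}{B^2}\,I. \tag{7}$$

*The chain.* Let $h(w)$ be $\frac12+\frac w{2\sqrt\Lambda}$ clipped to $[0,1]$. Start from $x\sim N(0,I)$ and repeat the following $\Lambda$ times.

1. Draw a $\mathrm{Poisson}(2B)$ number of independent pairs $(a_j,w_j)$, where $a_j$ is a copy of $a$ and $w_j\sim N(\langle a_j,x\rangle,1)$.
2. Keep each pair independently with probability $h(w_j)$.
3. Draw the new $x$ from the Gaussian density proportional to
$$\exp\Big(-\tfrac12\|x\|^2-\tfrac12\sum_{j\text{ kept}}(w_j-\langle a_j,x\rangle)^2\Big).$$

Step 3 ignores the selection bias of step 2. We show that the effect of this bias is to shift the stationary law by $\Delta$, up to negligible error.

*The stationary law.* Given $x$, the kept pairs form a Poisson process of total mass $F(x)=2B\,\mathbf E\,h(w)$, where $(a,w)$ is a pair from step 1. Relative to the process at $x=0$, its likelihood is
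$$e^{F(0)-F(x)}\prod_{j\text{ kept}}e^{-(w_j-\langle a_j,x\rangle)^2/2+w_j^2/2}.$$
Let $\pi(x)\propto\exp(-\frac12\|x\|^2+F(x))$. When we multiply $\pi$ by the likelihood, $F(x)$ cancels. So step 3 samples the posterior under the prior $\pi$, and $\pi$ is stationary.

Differentiating,
$$\nabla F(x)=\mathbf E\big[(\xi-\mu_0)\,\mathbf 1\{|w|<\sqrt\Lambda\}\big]. \tag{8}$$
The function $\theta\mapsto\Pr[|N(\theta,1)|<\sqrt\Lambda]$ is $1$-Lipschitz. By (7), this gives $\|\nabla^2F\|\le\frac B{\sqrt\Lambda}\|\mathbf E\,aa^T\|\le\frac12$. Thus $\pi$ is well defined and Theorem 6 applies to it.

*Convergence.* By (7), the KL divergence between the outcomes of step 1 from states $x$ and $x'$ is
$$B\,\mathbf E\langle a,x-x'\rangle^2\le\frac{2R\Lambda}B\|x-x'\|^2.$$
Let $\nu$ and $\nu'$ be the laws of the state before and after a round. Couple $\nu$ optimally with $\pi$, and use the joint convexity of KL divergence and the data processing inequality. With Theorem 6, this gives
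$$D_{KL}(\nu'\|\pi)\le\frac{2R\Lambda}B\,\mathcal W_2(\nu,\pi)^2\le\frac{8R\Lambda}B\,D_{KL}(\nu\|\pi)\le\frac12D_{KL}(\nu\|\pi).$$
By Theorem 6 and (8), the initial divergence is at most $\sup\|\nabla F\|^2\le9R^2$. After $\Lambda$ rounds it is negligible.

*The stationary law is nearly Gaussian.* By (8), $\|\Delta-\nabla F(x)\|\le3R\Pr[|w|\ge\sqrt\Lambda\mid x]$. Theorem 6 then gives
$$D_{KL}\big(N(\Delta,I)\,\|\,\pi\big)\le9R^2\,\Pr[|w|\ge\sqrt\Lambda],\qquad\text{where }x\sim N(\Delta,I). \tag{9}$$
Given $a$, the variable $w$ is now Gaussian with variance $1+\|a\|^2\le2$ and mean
$$\langle a,\Delta\rangle=\frac{\sqrt\Lambda}B\big(\langle\xi-\mu,\Delta\rangle+\|\Delta\|^2\big).$$

We bound the probability in (9) on average over $\mu_0$. For fixed $\xi$, the quantity $\langle\xi-\mu,\Delta\rangle$ is an average of $B$ independent mean-zero terms. Each has magnitude at most $4R^2$ and variance at most $4R^3$. By Bernstein's inequality, except with probability $2e^{-\Lambda}$, its magnitude is
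$$O\big(\sqrt{R^3\Lambda/B}+R^2\Lambda/B\big)=O(R).$$
If also $\|\Delta\|^2\le R$, then $|\langle a,\Delta\rangle|\le\sqrt\Lambda/2$, and $|w|\ge\sqrt\Lambda$ has probability at most $2e^{-\Lambda/16}$. So (9) is negligible on average. By Pinsker's and Jensen's inequalities, the final state is on average negligibly far from $N(\Delta,I)$ in total variation.

*Implementing step 3.* We abort if a round has more than $4B$ pairs, which has negligible probability. Let $E=\sum_{j\text{ kept}}a_ja_j^T$. This is dominated by a sum of $4B$ independent copies of $aa^T$. By (7), that sum has mean at most $\frac14I$ and terms of norm at most $1/\Lambda$. By Theorem 5, $\|E\|\le\frac12$ except with negligible probability.

With independent standard Gaussians $g\in\mathbb R^n$ and $g_j\in\mathbb R$, an exact sample for step 3 is
$$x'=(I+E)^{-1}\Big(g+\sum_{j\text{ kept}}a_j(w_j+g_j)\Big).$$
Except with negligible probability, both $x'$ and its conditional mean have norm at most $\frac12\|x\|+O(\sqrt{n+B})$. So all states and conditional means are polynomially bounded.

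We replace $(I+E)^{-1}$ by the first $\Lambda$ terms of its Neumann series, which multiplies $x'$ by $I-(-E)^\Lambda$. Given the kept pairs, $x'$ is Gaussian with covariance at least $\frac23I$, so this changes its law negligibly. Each round now uses $O(\Lambda)$ products with the matrix of copies or its transpose. ∎

### 5.5 Proof of Lemma 8

Let $x=W^Tv$. For each flat product $A$ of Lemma 9, let $\zeta_A$ be an independent estimator of $Ax$ from Lemma 13. Define
$$\xi=\frac4\tau\Big(v-W\Big(\sigma^2x+LL^Tx+\sum_A\zeta_A\Big)\Big),\qquad\text{so that}\qquad\mathbf E\xi=\frac{Hv}\tau.$$

Since $A\preceq\Sigma$, we have $WAW^T\preceq2I$ and $x^TAx\le2\|v\|^2=\tilde O(n)$. Lemma 13(1) gives
$$\mathrm{Cov}(\xi)\preceq\tilde O(n^{-1/3}\cdot n)\,I=\tilde O(n^{2/3})\,I.$$
Lemma 13(2) and $\|W\|\le2/\sigma$ give
$$(\mathbf E\|\xi-\mathbf E\xi\|^\Lambda)^{1/\Lambda}\le\tilde O(n^{1/6}\cdot n^{1/2})=\tilde O(n^{2/3}).$$
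By Markov's inequality, Lemma 14 applies with some $R=\tilde O(n^{2/3})$. Multiplying its output by $\tau$ gives the required sample.

By Lemma 13(3), the $\tilde O(n^{2/3})$ copies of $\sum_A\zeta_A$ cost $\tilde O(n^{1.91})$ in total. We store them without applying $W$. A product with the matrix of copies of $\xi$, or with its transpose, then costs $\tilde O(n^{5/3})$ plus one product with $W$ or $W^T$. Lemma 14 needs only $O(\Lambda^2)$ such products, which cost $\tilde O(n^{1.88})$ by Lemma 7. ∎

## A Proofs omitted from the main body

**Proof of Claim 3:** Let $\Theta=50p$, and choose $\theta$ so that $1/\theta$ is uniform on $[1/(2\Theta),1/\Theta]$. By Poisson summation,
$$\kappa_\theta(s):=\sum_{j\in\mathbb Z}e^{-(s-j\theta)^2/(2p)}=\frac{\sqrt{2\pi p}}\theta\sum_{j\in\mathbb Z}e^{-2\pi^2pj^2/\theta^2}\cos\frac{2\pi js}\theta.$$
Truncating the second series at $|j|\le25p$ causes error $\mathrm{poly}(p)e^{-p}$. The coefficients are nonnegative, so the truncated series at $s=x-x'$ is an inner product of two vectors of weighted sines and cosines. Their squared norm is $1\pm\mathrm{poly}(p)e^{-p}$, and we normalize them. Let $\psi_1,\dots,\psi_p$ be independent copies of this map.

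If $|s|\le\Theta/2$, every factor equals $e^{-s^2/(2p)}\pm\mathrm{poly}(p)e^{-p}$, and the claim follows.

If $|s|>\Theta/2$, then $e^{-s^2/2}\le e^{-p}$, and $s/\theta$ is uniform on an interval of length $\ell\ge1/4$. It lies within $1/32$ of an integer with probability at most $\lceil\ell\rceil/(16\ell)\le1/4$. Otherwise $s$ is at distance at least $\Theta/32$ from $\theta\mathbb Z$, and $\kappa_\theta(s)=O(e^{-p})$. So with probability at least $1-4^{-p}$, some factor has magnitude at most $\mathrm{poly}(p)e^{-p}$. The other factors have magnitude at most $1$. ∎

**Proof of Claim 10:** Take the singular value decomposition of $(I-Q)t$. The quantity in parentheses is then $\|t\|_F^2$ times a convex combination of the constant $1$ and variables distributed as $\chi_k^2/k$. The claim follows from Jensen's inequality and
$$\mathbf E(\chi^2_k/k)^p=\prod_{i<p}(1+2i/k)\le e^{p^2/k}.\qquad∎$$

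**Proof of Claim 11:** Each $z_i$ is the same multilinear function of the $i$-th rows of $V,X_1,\dots,X_l$. This function defines $\omega$. For any tensor $t$, the value $\langle\omega,t\rangle$ is obtained by reshaping and multiplying by $G_0^T,\dots,G_l^T$ in turn, and then taking the inner product with $g$. Each step preserves the expected squared norm, so $\mathbf E\,\omega\omega^T=I$. Applying Claim 10 with $Q=0$ to the at most $q+1$ multiplications gives
$$\mathbf E\langle\omega,t\rangle^{2p}\le(2p-1)!!\;e^{p^2/\Lambda}\,\|t\|^{2p}.$$
Both bounds follow, as $\Lambda$ is at least a large constant. ∎

**Proof of Claim 12:** Normalize so that $\|t\|_F=1$. Let $s=t\omega\cdot\mathbf 1\{\|t\omega\|^2\le16\}$ and $S=\mathbf E\,ss^T$. By Markov's inequality, the indicator vanishes with probability at most $1/16$. By Cauchy–Schwarz and the fourth moment bound of Claim 11, for every $x$,
$$\mathbf E\big[\langle x,t\omega\rangle^2\,\mathbf 1\{\|t\omega\|^2>16\}\big]\le\tfrac12\|t^Tx\|^2.$$
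Hence $S\succeq\frac12tt^T$.

Let $\lambda=136\ln(2mk)/k$. The claim is trivial if $\lambda>1$. Otherwise, the matrix $(S+\lambda I)^{-1/2}(ss^T+\lambda I)(S+\lambda I)^{-1/2}$ has mean $I$ and norm at most $17/\lambda$. By Theorem 5, except with probability $1/k$,
$$\frac1k\sum_{j\le k}s_js_j^T+\lambda I\succeq\frac12(S+\lambda I).$$
A unit vector $x$ orthogonal to all the $t\omega_j$ then has $x^TSx\le\lambda$, and so $\|t^Tx\|^2\le2\lambda$. Therefore $\mathbf E\|(I-Q)t\|^2\le2\lambda+1/k$. ∎
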